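# Optimal Tuning of Online Regularized Learning for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online regularized algorithm of Mao and Guo predicts in the functional linear model at the rate $n^{-2\theta/(2\theta+1)}$, where $\theta$ is the regularity of the slope. We determine how far tuning can improve this rate for rough slopes, that is, when $2\theta+s<1$ for the capacity exponent $s$. The best rate known for the iteration in this regime is $n^{-2\theta}$. We show that regularizing at only $O(\log n)$ steps gives $(n\log n)^{-2\theta}$. For Gaussian predictors and regularly spaced, polynomially decaying eigenvalues, we prove a matching lower bound over all real step-sizes, regularization parameters and averaging weights. Without regularization, no step-sizes take the last iterate below $n^{-2\theta}$ for such spectra. When the number $N(t)$ of eigenvalues of order $1/t$ varies slowly, step-sizes alone beat $n^{-2\theta}$ if and only if $\int^\infty dt/(t\sqrt{N(t)})=\infty$.

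**Keywords:** Functional linear model, Online learning, Regularization, Lower bounds, Step-size schedules.

## 1 Introduction

We study prediction in the functional linear model
$$Y=\int_{\mathcal T}\beta^*(t)X(t)\,dt+\varepsilon. \tag{1}$$
The predictor $X$ is a centered random function on a compact set $\mathcal T\subset\mathbb R^d$, with continuous covariance $C$. The slope $\beta^*\in\mathcal L^2(\mathcal T)$ is unknown. The noise $\varepsilon$ is centered, independent of $X$, and has variance $0<\sigma^2<\infty$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal L^2(\mathcal T)$, and let $L_C$ and $L_K$ be the integral operators of $C$ and of a Mercer kernel $K$. The excess prediction error of an estimate $\beta$ is $\|\beta-\beta^*\|_C^2$, where $\|\beta\|_C=\|L_C^{1/2}\beta\|_2$.

Given independent copies $(X_k,Y_k)_{k\le n}$, the online regularized algorithm sets $\beta_1=0$ and
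$$\beta_{k+1}=\beta_k-\gamma_k\big[(\langle\beta_k,X_k\rangle-Y_k)L_KX_k+\lambda_k\beta_k\big]. \tag{2}$$
Mao and Guo [9] analyze it with $\lambda_k=\lambda(n)$ and constant or polynomially decaying step-sizes. They show that, for smooth slopes, regularization delays the saturation found in [4, 7]. Their regularity assumption also admits rough slopes outside the reproducing kernel Hilbert space, but for these their rates gain nothing from regularization.

We ask for the best rate that (2) can achieve on rough slopes. With small steps, $n$ iterations cannot learn eigendirections with eigenvalue far below $1/n$, which limits the rate to $n^{-2\theta}$. This argument does not cover other tunings. With exact gradients, suitable long steps reach eigenvalues of order $1/n^2$ [3, 15].

For regular polynomial spectra, we show that (2) reaches eigenvalues of order $1/(n\log n)$ and no smaller, and that the last iterate needs the regularization term to do so. We also find an integral test that decides when long steps alone accelerate the algorithm.

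Section 2 states the results and Section 3 compares them with earlier work. Section 4 gives the basic decomposition. Sections 5 and 6 treat the regularized and unregularized algorithms. Technical lemmas are proved in the Appendix.

## 2 Main Results

Let $T_K=L_C^{1/2}L_KL_C^{1/2}$, with positive eigenvalues $\tau_1\ge\tau_2\ge\cdots$ and orthonormal eigenfunctions $v_j$. Multiplying $K$ by a constant only rescales the parameters, so we normalize $\tau_1=1$. Constants in $\lesssim$ and $\asymp$ may depend on $K$, $\theta$, $\sigma$, the law of $X$ and the constants in the assumptions. Statements involving $n$ hold for all sufficiently large $n$.

The first three assumptions are those of [9]. Assumptions 1 and 2 are in force throughout.

**Assumption 1.** There is $c\ge1$ such that $\mathbb E\langle X,f\rangle^4\le c\|f\|_C^4$ for all $f\in\mathcal L^2(\mathcal T)$.

**Assumption 2.** For some $\theta>0$, the slope belongs to
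$$\mathcal B_\theta=\{\beta\in\mathcal L^2(\mathcal T):L_C^{1/2}\beta=T_K^\theta g\text{ for some }\|g\|_2\le1\}.$$

**Assumption 3.** $\operatorname{Tr}(T_K^s)<\infty$ for some $0<s<1$.

Put $\rho_k=1-\gamma_k\lambda_k$. A *tuning* is any vector $\pi=(\gamma_k,\rho_k,a_k)_{k\le n}\in\mathbb R^{3n}$. Its output and risk are
$$\bar\beta=\sum_{k=1}^na_k\beta_{k+1},\qquad \mathcal R(\pi)=\sup_{\beta^*\in\mathcal B_\theta}\mathbb E\|\bar\beta-\beta^*\|_C^2 .$$
A tuning may depend on $n$, $K$, $\theta$ and the laws of $X$ and $\varepsilon$. We allow the limiting case $\gamma_k=0$, $\rho_k\ne1$, which multiplies the iterate by $\rho_k$.

Let $\mathcal R_n^{\rm all}$ be the infimum of $\mathcal R$ over all tunings. Let $\mathcal R_n^{\rm un}$ be the infimum over tunings with $\rho_k\equiv1$ and $\bar\beta=\beta_{n+1}$.

Our first result shows that regularization accelerates the last iterate.

**Theorem 1.** *Suppose Assumption 3 holds with $2\theta+s<1$. There are step-sizes $0<\gamma_k\le(2c\operatorname{Tr}T_K)^{-1}$ and parameters $\lambda_k\ge0$, of which only $O(\log n)$ are nonzero, such that*
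$$\sup_{\beta^*\in\mathcal B_\theta}\mathbb E\|\beta_{n+1}-\beta^*\|_C^2\lesssim(n\log n)^{-2\theta}.$$

The construction allows $\gamma_k\lambda_k>1$, so that regularization reverses the sign of the iterate.

For lower bounds we need a reverse fourth-moment inequality, as in [16].

**Assumption 4.** There is $0<c_0\le1$ such that $\operatorname{Var}(\langle X,f\rangle\langle X,g\rangle)\ge c_0\|f\|_C^2\|g\|_C^2$ for all $f,g$.

Every Gaussian predictor satisfies Assumptions 1 and 4, with $c=3$ and $c_0=1$.

**Theorem 2.** *Suppose Assumption 4 holds and, for some $0<\nu<1$,*
$$\tau_j\asymp j^{-1/\nu},\qquad \tau_j/\tau_{j+1}=1+o(\log^{-2}j). \tag{3}$$
*Then $\mathcal R_n^{\rm all}\gtrsim(n\log n)^{-2\theta}$. Consequently, if $2\theta+\nu<1$,*
$$\mathcal R_n^{\rm all}\asymp(n\log n)^{-2\theta}.$$

Theorem 2 imposes no sign, size or stability condition on the parameters. A projection estimator achieves $n^{-2\theta/(2\theta+\nu)}$ (Remark 4.1). Thus every tuning of (2) loses a power of $n$ when $2\theta+\nu<1$.

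To isolate the role of regularization, we next consider $\lambda_k\equiv0$ for a wider family of spectra.

**Assumption 5.** There are $\Lambda>1$ and a nondecreasing $N:[1,\infty)\to[1,\infty)$ such that, for all large $t$,
$$\#\{j:1/(\Lambda t)<\tau_j\le1/t\}\asymp N(t).$$

Define
$$I(t)=\int_1^t\frac{du}{u\sqrt{N(u)}}.$$
For $t<1$, set $N(t)=N(1)$ and $I(t)=0$.

**Theorem 3.** *Under Assumptions 4 and 5, there is $D>0$ such that $\mathcal R_n^{\rm un}\gtrsim n^{-2\theta}e^{-DI(n)}$. In particular, if $\tau_j\asymp j^{-1/\nu}$ and $2\theta+\nu<1$, then $\mathcal R_n^{\rm un}\asymp n^{-2\theta}$.*

The factor involving $I(n)$ cannot be removed. Call $N$ *slowly varying* if, for each $\eta>0$, we have $N(t)\lesssim(t/u)^\eta N(u)$ for all $t\ge u>0$.

**Theorem 4.** *Suppose Assumption 5 holds with $N$ slowly varying, and $\theta<1/2$. There is $D'>0$ such that nonnegative step-sizes achieve*
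$$\mathcal R_n^{\rm un}\lesssim n^{-2\theta}e^{-D'I(n)}.$$
*If Assumption 4 also holds, then $\mathcal R_n^{\rm un}=o(n^{-2\theta})$ if and only if $I(\infty)=\infty$.*

In both examples below $K$ is a multiple of $C$. Then $\mathcal B_{1/4}$ is a ball of $\mathcal L^2(\mathcal T)$, so $\theta=1/4$ imposes no smoothness on the slope.

**Example 2.1.** Let $X$ be Brownian motion on $[0,1]$. Then $\tau_j=(2j-1)^{-4}$ satisfies (3), and the rates for $\theta=1/4$ are as follows.

| Method | Rate |
|---|---|
| Guarantee of [9] | $n^{-1/3}$ |
| Best unregularized last iterate | $\asymp n^{-1/2}$ |
| Best tuning of (2) | $\asymp(n\log n)^{-1/2}$ |
| Projection estimator | $n^{-2/3}$ |

**Example 2.2.** Let $X$ be Gaussian on $[0,1]^d$ with the Poisson covariance $C(x,y)=\sum_{k\in\mathbb Z^d}e^{-|k|}e^{2\pi ik\cdot(x-y)}$. Counting lattice points gives $N(t)=(1+\log t)^{d-1}$. For $\theta=1/4$,
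$$\log\frac{n^{-1/2}}{\mathcal R_n^{\rm un}}\asymp\begin{cases}\log n,&d=1,\\ \sqrt{\log n},&d=2,\\ \log\log n,&d=3,\end{cases}$$
whereas $\mathcal R_n^{\rm un}\asymp n^{-1/2}$ for $d\ge4$.

## 3 Related Work

Online learning for model (1) was studied without regularization in [4, 7] and with it in [9]. Yang and Shi [13] allow time-dependent regularization in operator learning. These works impose a stability condition such as $\gamma_k(\tau_1+\lambda_k)\le1$, which excludes the rate of Theorem 1 (Remark 4.1).

In kernel regression, Dieuleveut and Bach [5] obtain $n^{-2\theta}$ for rough targets by averaging. The closest work to ours is that of Li et al. [8]. They optimize step-size schedules under a stability cap in a continuous-time model, where the best rate for rough targets is again $n^{-2\theta}$. They also prove that power decay makes the discrete last iterate minimax optimal in the complementary regime. Our Lemma 4.3 uses their schedule. To our knowledge, neither a rate faster than $n^{-2\theta}$ for (2) nor a sharp lower bound over unrestricted parameters was known in the rough regime.

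Faster rates are available to other algorithms, through multiple passes [11] or momentum [6]. Yarotsky and Velikanov [14] show that stationary methods with finite memory retain the exponent of plain stochastic gradient descent. Theorem 2 concerns the single recursion (2), but permits arbitrary dependence on time.

Several ingredients come from earlier work. The polynomial in the proof of Theorem 1 is the residual polynomial of Brakhage's method [3] with parameter $1/2$. The trade-off between polynomial extrapolation and amplified noise appears in Scieur et al. [12]. Renewal equations for the risk are used in [10]. Inserting a long step between two copies of a schedule follows the fractal and silver schedules of [1, 2]. Our additions are the control of the mean filter in the complex plane by the variance (Proposition 5.1), and a recursive schedule that tolerates the noise of single observations (Proposition 6.1).

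We note three limitations. First, the gains in Theorems 1 and 4 are asymptotic, with unoptimized constants. Second, the lower bounds do not cover parameters chosen from the sample, or mini-batches. Third, the constants $D$ and $D'$ in Theorems 3 and 4 are not matched.

## 4 Error Decomposition and Preliminary Results

Write $\beta^{(j)}=\langle L_C^{1/2}\beta,v_j\rangle$ and $\varphi_j=\tau_j^{-1}L_KL_C^{1/2}v_j$. Then $L_C^{1/2}\varphi_j=v_j$, and
$$(L_KX)^{(j)}=\tau_j\langle\varphi_j,X\rangle,\qquad \mathbb E\big[\langle\beta,X\rangle\langle\varphi_j,X\rangle\big]=\beta^{(j)}. \tag{4}$$
All functions below lie in the span of $\beta^*$ and the range of $L_K$. For these, $L_C^{1/2}\beta$ lies in the closure of the range of $T_K$, so $\|\beta\|_C^2=\sum_j(\beta^{(j)})^2$.

The error $L_C^{1/2}(\bar\beta-\beta^*)$ is a polynomial in $\pi$. By independence and Assumption 1, its coefficients are bounded in mean square uniformly over $\mathcal B_\theta$. Hence $\mathcal R$ is continuous in $\pi$.

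For $k<l$, define
$$A_k\beta=\beta-\gamma_k\langle\beta,X_k\rangle L_KX_k,\qquad P_{k,l}(z)=\prod_{k<i<l}(1-\gamma_iz),\qquad \Omega_{k,l}=\sum_j\tau_j^2P_{k,l}(\tau_j)^2 .$$
Inequalities involving $c_0$ require Assumption 4.

**Lemma 4.1.** *For deterministic $\beta$, we have $\mathbb E(A_k\beta)^{(j)}=(1-\gamma_k\tau_j)\beta^{(j)}$ and*
$$c_0\gamma_k^2\tau_j^2\|\beta\|_C^2\le\operatorname{Var}(A_k\beta)^{(j)}\le c\gamma_k^2\tau_j^2\|\beta\|_C^2 .$$

*Proof.* By (4), $(A_k\beta)^{(j)}=\beta^{(j)}-\gamma_k\tau_j\langle\beta,X_k\rangle\langle\varphi_j,X_k\rangle$, which has the stated mean. Since $\|\varphi_j\|_C=1$, Assumption 4 gives the lower bound. Cauchy–Schwarz and Assumption 1 give the upper bound. ∎

**Proposition 4.1.** *Run (2) with $\lambda_k\equiv0$ from a deterministic $\beta_1$. Put $e_k=\beta_k-\beta^*$ and $E_k=\mathbb E\|e_k\|_C^2$. Then $\mathbb Ee_l^{(j)}=P_{0,l}(\tau_j)e_1^{(j)}$ and*
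$$\sum_{k<l}\gamma_k^2\Omega_{k,l}(\sigma^2+c_0E_k)\le\sum_j\operatorname{Var}e_l^{(j)}\le\sum_{k<l}\gamma_k^2\Omega_{k,l}(\sigma^2+cE_k). \tag{5}$$

*Proof.* We have $e_{k+1}=A_ke_k+\gamma_k\varepsilon_kL_KX_k$. Given the past, $e_{k+1}^{(j)}$ has mean $(1-\gamma_k\tau_j)e_k^{(j)}$ and variance between
$$\gamma_k^2\tau_j^2(\sigma^2+c_0\|e_k\|_C^2)\quad\text{and}\quad\gamma_k^2\tau_j^2(\sigma^2+c\|e_k\|_C^2). \tag{6}$$
Iterate the law of total variance and sum over $j$. ∎

The next lemma bounds from below the noise passed along a chain of steps.

**Lemma 4.2.** *Under Assumptions 4 and 5 there is $c_1>0$ with the following property. Let $i_0<\dots<i_r$ with $1\le r\le n$. Let $H\ge n$ be at least the sum of $|\gamma_i|$ over those $i\in(i_0,i_r)$ outside the chain. Then*
$$\prod_{h=1}^rc_0\Omega_{i_{h-1},i_h}\ge\Big(c_1N(H/r)\frac{r^2}{H^2}\Big)^r.$$

A *sweep* of length $\ell$ consists of $\ell$ unregularized steps with
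$$\gamma_k=\gamma_0\Big(\frac{\ell+1-k}{\ell}\Big)^{2/s-1},\qquad \gamma_0=(2c\operatorname{Tr}T_K)^{-1}.$$
A sweep acts almost deterministically.

**Lemma 4.3.** *Under Assumption 3, let a sweep turn a deterministic error $e$ into $e'$. Put $t=s\gamma_0\ell/2$ and $y_j=P_{0,\ell+1}(\tau_j)$. Then $0\le y_j\le(1+t\tau_j)^{-1}$ and*
$$\mathbb Ee'^{(j)}=y_je^{(j)},\qquad \sum_j\operatorname{Var}e'^{(j)}\le\delta_\ell(\sigma^2+\|e\|_C^2),\qquad \delta_\ell\lesssim\ell^{s-1}.$$

**Remark 4.1.** Suppose $\tau_j\asymp j^{-1/\nu}$. If $\gamma_k,\lambda_k\ge0$ and $\gamma_k(1+\lambda_k)\le1$, then (4) gives $|\mathbb E\beta_{n+1}^{(j)}|\le n\tau_j|\beta^{*(j)}|$. Taking $\beta^*=\tau_j^\theta\varphi_j$ for the largest $\tau_j\le1/(2n)$ gives risk $\gtrsim n^{-2\theta}$.

In contrast, the projection estimator $n^{-1}\sum_{j\le J}\sum_kY_k\langle\varphi_j,X_k\rangle\varphi_j$ has risk at most $J(\sigma^2+c)/n+\tau_J^{2\theta}$. Optimizing $J$ gives $n^{-2\theta/(2\theta+\nu)}$.

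## 5 Analysis for the Regularized Algorithm

We first use regularization to evaluate a Chebyshev polynomial of the sweep operator by Horner's rule.

**Proof of Theorem 1.** Let $m$ be the largest integer with $64^m\le n^{(1-s-2\theta)/2}$, so $m\asymp\log n$. Define a polynomial $Q$ of degree $m-1$ by
$$Q(\cos^2\phi)=\frac{\sin((2m-1)\phi)}{(2m-1)\sin\phi}.$$
Then $Q(1)=1$. Since $\theta<1/2$, for $0\le y<1$ we have
$$|Q(y)|\le\min\{1,(m^2(1-y))^{-1/2}\}\le(m^2(1-y))^{-\theta}. \tag{7}$$
The roots of $Q$ lie in $(0,1)$ and its leading coefficient is $4^{m-1}/(2m-1)$. The absolute values of its coefficients therefore sum to at most $8^{m-1}$. Write
$$1-yQ(y)=(1-y)\sum_{i=1}^mb_iy^{m-i}. \tag{8}$$
The $b_i$ are partial sums of the coefficients of the left side, so $b_m=1$ and $|b_i|\le8^m$. Replace any vanishing $b_i$ by $1/n$. This changes the right side of (8) by at most $1/n$ on $[0,1]$.

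Run $m$ sweeps of length $\ell=\lfloor n/m\rfloor-2$. Before sweep $i\ge2$, multiply the iterate by $b_{i-1}/b_i$. Every real number is a product of two numbers that are at most $1$, so this takes two steps with $\gamma_k=0$ and $\rho_k\le1$. Leave the remaining steps idle.

Let $z_i$ be $b_i$ times the iterate after sweep $i$, with $z_0=0$. The output is $z_m$. Lemma 4.3 gives
$$\mathbb E[z_i^{(j)}\mid z_{i-1}]=y_jz_{i-1}^{(j)}+(1-y_j)b_i\beta^{*(j)}. \tag{9}$$
By (8),
$$|\mathbb Ez_m^{(j)}-\beta^{*(j)}|\le\big(|y_jQ(y_j)|+1/n\big)|\beta^{*(j)}|.$$
Since $y_j\le y_j^\theta$ and $y_j/(1-y_j)\le1/(t\tau_j)$, inequality (7) gives $|y_jQ(y_j)|\le(m^2t\tau_j)^{-\theta}$. As $m^2t\asymp n\log n$, the squared bias is $\lesssim(n\log n)^{-2\theta}$.

Let $W_i=\sum_j\operatorname{Var}z_i^{(j)}$. Equation (9) gives $\|\mathbb Ez_i\|_C\le8^m$. By Lemma 4.3,
$$W_i\le W_{i-1}+\delta_\ell\big(b_i^2\sigma^2+\mathbb E\|z_{i-1}-b_i\beta^*\|_C^2\big)\le(1+\delta_\ell)W_{i-1}+\delta_\ell64^m(\sigma^2+4).$$
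Since $m\delta_\ell\to0$,
$$W_m\lesssim m\delta_\ell64^m\lesssim m^2n^{-2\theta-(1-s-2\theta)/2},$$
which is negligible.

Finally, replace the zero step-sizes by small positive ones, keeping $\rho_k$ fixed. Then $\lambda_k=(1-\rho_k)/\gamma_k\ge0$, with at most $2m$ nonzero values. By continuity the risk bound is preserved. ∎

For the lower bound, we show that bounded variance limits the growth of the mean filter in the complex plane, whatever the step-sizes.

**Proposition 5.1.** *Under the hypotheses of Theorem 2 there is $D>0$ with the following property. If $\mathcal R(\pi)\le\sigma^2$ and all $\rho_k\neq0$, then*
$$\beta^{*(j)}-\mathbb E\bar\beta^{(j)}=q(\tau_j)\beta^{*(j)}$$
*for a real polynomial $q$, independent of $\beta^*$, with $q(0)=1$ and*
$$|q(z)|\le n^D\qquad\text{for complex }|z|\le2(\log n)/n .$$

*Proof.* **Step 1: normalization.** Divide $\beta_k$ by $\rho_1\cdots\rho_{k-1}$, rename $\gamma_k/\rho_k$ as $\gamma_k$, and absorb the rescaling into $a_k$. The algorithm becomes $\beta_{k+1}=A_k\beta_k+u_kY_kL_KX_k$ for some real $u_k$. Thus
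$$\bar\beta=\sum_{k=1}^nu_kY_k\sum_{l=k}^na_lA_l\cdots A_{k+1}L_KX_k. \tag{10}$$
By (4) and Lemma 4.1, the bias has the stated form with
$$q(z)=1-z\sum_ku_kG_k(z),\qquad G_n=a_n,\qquad G_{k-1}(z)=a_{k-1}+(1-\gamma_kz)G_k(z).$$
Subtracting the recursions at $z$ and at $1$ gives
$$G_k(z)=G_k(1)+(1-z)\sum_{l>k}\gamma_lG_l(1)P_{k,l}(z). \tag{11}$$

**Step 2: a backward recursion for the noise.** Define
$$\alpha_n=a_n\varphi_1,\qquad \alpha_{k-1}=a_{k-1}\varphi_1+A_k\alpha_k,\qquad V_k=\mathbb E\|\alpha_k\|_C^2.$$
Then $\alpha_k$ is independent of $X_k$. Since $L_KA_i^*=A_iL_K$, equation (10) gives $\bar\beta^{(1)}=\sum_ku_kY_k\langle\alpha_k,X_k\rangle$. The conditional variance of this sum given all predictors has mean $\sigma^2\sum_ku_k^2V_k$. Also $\mathbb E\alpha_k^{(1)}=G_k(1)$. Hence
$$\sum_ku_k^2V_k\le1,\qquad |G_k(1)|\le\sqrt{V_k}. \tag{12}$$
Lemma 4.1 and the law of total variance give
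$$\operatorname{Var}\alpha_{k-1}^{(j)}\ge(1-\gamma_k\tau_j)^2\operatorname{Var}\alpha_k^{(j)}+c_0\gamma_k^2\tau_j^2V_k.$$
Iterating and summing over $j$, we obtain
$$V_k\ge c_0\Omega_{k,l}\gamma_l^2V_l\qquad(k<l). \tag{13}$$

**Step 3: long steps amplify the noise.** Assumption 5 holds with $N(t)=t^\nu$. For a constant $B\ge1$, put
$$B_h=B(n/h)^{1-\nu/2},\qquad H=2Bn/\nu,$$
so that $\sum_{h\le n}B_h\le H$. Choose $B$ with $\sqrt{c_1}(2/\nu)^{\nu/2-1}B^{\nu/2}\ge1$. Then $c_1N(H/r)r^2/H^2\ge B_r^{-2}$ for $1\le r\le n$.

Fix $k<l$. Arrange the numbers $|\gamma_i|$, $k<i<l$, as $\bar\gamma_1\ge\bar\gamma_2\ge\cdots$. Let $r-1$ be the largest $h$ with $\bar\gamma_h>B_h$, taking $r=1$ if there is none. Then
$$\bar\gamma_h\ge B_r\quad(h<r),\qquad \sum_{h\ge r}\bar\gamma_h\le H,\qquad rB_r\le H.$$
Form a chain from $k$ to $l$ through the positions of the $r-1$ largest steps. Applying (13) along it, and then Lemma 4.2, gives
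$$\sqrt{V_k}\ge\frac{|\gamma_l|\sqrt{V_l}}{B_r}\prod_{h<r}\frac{\bar\gamma_h}{B_r}.$$
For $h<r$ we have $1+|z|\bar\gamma_h\le(\bar\gamma_h/B_r)e^{|z|B_r}$. For $h\ge r$ we use $1+|z|\bar\gamma_h\le e^{|z|\bar\gamma_h}$. Therefore $|P_{k,l}(z)|\le e^{2H|z|}\prod_{h<r}(\bar\gamma_h/B_r)$, and so
$$|\gamma_l|\sqrt{V_l}\,|P_{k,l}(z)|\le He^{2H|z|}\sqrt{V_k}. \tag{14}$$

**Step 4: conclusion.** For $|z|\le1$, equations (11), (12) and (14) give $|G_k(z)|\le3nHe^{2H|z|}\sqrt{V_k}$. By Cauchy–Schwarz and (12),
$$|q(z)|\le1+3n^{3/2}He^{2H|z|}.$$
Since $H$ is a constant multiple of $n$, the claim follows. ∎

**Proof of Theorem 2.** By continuity it suffices to treat tunings with all $\rho_k\ne0$. We may also assume $\mathcal R(\pi)\le\sigma^2$.

Put $x_n=(\log n)/n$ and $m=\lceil D\log_2n\rceil+2$. Let $\tilde q$ be the Taylor polynomial of $q$ of degree $m$. Proposition 5.1 and Cauchy's estimates give
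$$|q-\tilde q|\le n^D2^{-m}\le1/4\quad\text{on }[0,x_n].$$
Markov's inequality for polynomials states that
$$\max_{[0,x_n]}|\tilde q'|\le\frac{2m^2}{x_n}\max_{[0,x_n]}|\tilde q|.$$
The last maximum is at least $\tilde q(0)=1$. Hence $|\tilde q|\ge1/2$, and so $|q|\ge1/4$, on a subinterval of $[0,x_n]$ of length $x_n/(4m^2)$.

For large $n$, the right half of this subinterval contains an eigenvalue. Otherwise some $j$ would satisfy $\tau_{j+1}<x_n$ and $\tau_j/\tau_{j+1}\ge1+1/(8m^2)$. The first inequality forces $\log j\gtrsim\log n\asymp m$, and the second then contradicts (3).

This eigenvalue satisfies $\tau_j\ge x_n/(8m^2)\asymp1/(n\log n)$. Taking $\beta^*=\tau_j^\theta\varphi_j\in\mathcal B_\theta$ gives
$$\mathcal R(\pi)\ge q(\tau_j)^2\tau_j^{2\theta}\gtrsim(n\log n)^{-2\theta}.$$
The matching upper bound is Theorem 1 with any $s\in(\nu,1-2\theta)$. ∎

## 6 Analysis for the Unregularized Algorithm

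**Proof of Theorem 3.** We may assume $E_{n+1}\le\sigma^2$. By (5), for $k<l$,
$$E_l\ge c_0\Omega_{k,l}\gamma_k^2(\sigma^2+E_k).$$
Arrange $|\gamma_1|,\dots,|\gamma_n|$ as $\bar\gamma_1\ge\dots\ge\bar\gamma_n$, and put $H_r=n+\sum_{h>r}\bar\gamma_h$. Apply the last inequality along the positions of the $r$ largest steps, followed by $n+1$. Lemma 4.2 gives
$$1\ge\frac{E_{n+1}}{\sigma^2}\ge\Big(c_1\bar\gamma_r^2N(n/r)\frac{r^2}{H_r^2}\Big)^r.$$
Consequently,
$$H_{r-1}=H_r+\bar\gamma_r\le H_r\Big(1+\frac1{r\sqrt{c_1N(n/r)}}\Big).$$
Since $N$ is nondecreasing, comparison with an integral gives $\sum_{r\le n}r^{-1}N(n/r)^{-1/2}\le1+2I(n)$. As $H_n=n$,
$$\sum_k|\gamma_k|\le H:=n\exp\big((1+2I(n))/\sqrt{c_1}\big).$$
By Assumption 5, some $\tau_j$ lies in $(1/(2\Lambda H),1/(2H)]$, and then $P_{0,n+1}(\tau_j)\ge1/2$. The slope $\tau_j^\theta\varphi_j$ has squared bias $\gtrsim H^{-2\theta}$, which proves the lower bound.

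For polynomial decay, $I(\infty)<\infty$. A single sweep of length $n$, with $s\in(\nu,1-2\theta)$, gives the matching upper bound. ∎

We now assume the hypotheses of Theorem 4. Fix an integer $p\ge4$ so large that, with $\eta=1/(4p)$,
$$(1-\eta)\Big(1-\frac2{p-1}\Big)\ge2\theta. \tag{15}$$

Add an index $j=0$ with $\tau_0=0$. For a nonnegative sequence $f=(f_j)_{j\ge0}$, write $|f|=\sum_jf_j$. Products and inequalities of sequences are entrywise. Define the monotone linear map
$$\mathcal M_\gamma f=(1-\gamma\tau)^2f+c\gamma^2|f|\tau^2.$$
Consider the sequence $(\sigma^2,\mathbb E(e_k^{(1)})^2,\mathbb E(e_k^{(2)})^2,\dots)$. By (6), its value at time $k+1$ is at most $\mathcal M_{\gamma_k}$ applied to its value at time $k$. For a finite list $S$ of step-sizes, let $\mathcal M_S$ be the corresponding composition.

For a small constant $\mu>0$, put
$$\psi_t=(1+t\tau)^{-2-\eta},\qquad \Phi(t)=|\tau^2\psi_t|,\qquad w_*(t)=\mu t^2/N(t).$$
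For $0<u\le t$, with constants independent of $\mu$,
$$\psi_t\psi_u\le\psi_{t+u},\qquad \psi_u\le\Big(\frac{1+t}{1+u}\Big)^{2+\eta}\psi_t,\qquad \frac{w_*(u)}{w_*(t)}\lesssim\Big(\frac ut\Big)^{2-\eta},\qquad w_*(t)\Phi(t)\lesssim\mu. \tag{16}$$
The first two are elementary, using $0\le\tau_j\le1$, and the third is slow variation. For the fourth, group the eigenvalues in the shells $(\Lambda^{-i-1},\Lambda^{-i}]$:
$$t^2\Phi(t)\lesssim\sum_{i\ge0}N(\Lambda^i)\min\{(t/\Lambda^i)^2,(\Lambda^i/t)^\eta\}\lesssim N(t).$$

Call a list $S$ of positive step-sizes a *$(t,w)$-block* if
$$\mathcal M_Sf\le\psi_tf+w|\psi_tf|\,\tau^2\psi_t\qquad\text{for all }f\ge0.$$
Thus $t$ measures its progress and $w$ its noise. Started from $\beta_1=0$, it has risk at most
$$t^{-2\theta}+(1+\sigma^2)w\Phi(t). \tag{17}$$

We use two operations on blocks. The first reduces the noise by concatenating blocks whose progress tapers at both ends. The second gains progress with one long step.

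**Lemma 6.1.** *Let $t\ge1$, let $M\ge1$ be an integer, and put*
$$m=\lceil Mt^{1/(p-1)}\rceil,\qquad h_i=1+\frac{|i|}M,\qquad t_i=\frac{t\,h_i^{-p}}{\sum_{|l|\le m}h_l^{-p}}\quad(|i|\le m).$$
*Suppose each $S_i$ is a $(t_i,w_*(t_i))$-block. If $\mu$ is small enough, then $(S_{-m},\dots,S_m)$ is a $(t,D_1M^{\eta-1}w_*(t))$-block. Neither $D_1$ nor the threshold for $\mu$ depends on $t$ or $M$.*

**Lemma 6.2.** *Let $S$ be a $(t,w)$-block with $w\Phi(t)\le1$. If $0<\Gamma\le t/3$ and $c\Gamma^2\le w$, then $(S,\Gamma,S)$ is a $(2t+\Gamma/2,D_2w)$-block, where $D_2=7\cdot27^2$.*

Fix $\mu$ so that Lemma 6.1 applies and $w_*(t)\Phi(t)\le1$ for all $t$.

**Proposition 6.1.** *There are $D_0\ge1$ and $0<\delta\le1/4$ such that, for every $T>0$, some $(T,w_*(T))$-block has length at most $D_0(1+Te^{-\delta I(T)})$.*

*Proof.* We choose constants in the order $M,\kappa,\delta,T_*,D_0$, with $T_*\ge3$.

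For $T\le T_*$, take $D_0$ equal steps $\gamma=2T/D_0$. For a large integer $D_0$, we have $(1-\gamma\tau)^{2D_0}\le e^{-4T\tau}\le\psi_T$. Moreover, $|f|$ grows by at most the factor $(1+c\gamma^2\operatorname{Tr}T_K^2)^{D_0}\le2$. Hence
$$\mathcal M_Sf\le\psi_Tf+8cT^2D_0^{-1}|f|\tau^2.$$
Since $\psi_T\ge(1+T_*)^{-3}$, this is a $(T,w_*(T))$-block once $D_0\ge8c(1+T_*)^6N(T_*)/\mu$.

For $T>T_*$, assume the claim for all values up to $T/2$. With $\kappa\le1/9$, put
$$\Gamma=\kappa T/\sqrt{N(T)},\qquad t=T/2-\Gamma/4\in[T/3,T/2].$$
Lemma 6.1 gives a $(t,w)$-block $S$ with $w=D_1M^{\eta-1}w_*(t)$. By (16), a large fixed $M$ ensures $w\le w_*(t)$ and $D_2w\le w_*(T)$. Since $w_*(t)\ge\mu T^2/(9N(T))$, a small fixed $\kappa$ ensures $c\Gamma^2\le w$.

By Lemma 6.2, $(S,\Gamma,S)$ is a $(T,w_*(T))$-block. Its length is at most
$$D_0\Big(4m+3+2\sum_it_ie^{-\delta I(t_i)}\Big). \tag{18}$$
We have $0\le I(T)-I(t_i)\le\log(T/t_i)/\sqrt{N(t_i)}$. Using $e^x-1\le xe^x$, slow variation and $\delta+\eta/2<1/3$, we get
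$$e^{\delta(I(T)-I(t_i))}-1\lesssim\delta\,(T/t_i)^{1/3}/\sqrt{N(T)},$$
uniformly in $\delta\le1/4$. Also $\sum_i(t_i/T)^{2/3}\lesssim1$, because $M$ is fixed, and $2\sum_it_i=T-\Gamma/2$. For small enough $\delta$ it follows that
$$2\sum_it_ie^{-\delta I(t_i)}\le Te^{-\delta I(T)}\Big(1-\frac{\kappa}{4\sqrt{N(T)}}\Big).$$
Since $I(T)\le\log T$, the subtracted term is $\gtrsim T^{2/3}$, while $4m+3\lesssim T^{1/3}$. Choosing $T_*$ large, independently of $D_0$, makes (18) at most $D_0Te^{-\delta I(T)}$. ∎

**Proof of Theorem 4.** Given $t\ge1$, apply Lemma 6.1 to the blocks of Proposition 6.1, now with $M=\lceil t^{1-2/(p-1)}\rceil$. By (15)–(17), the resulting schedule has risk
$$\lesssim t^{-2\theta}+M^{\eta-1}\lesssim t^{-2\theta}.$$
It consists of $O(t^{1-1/(p-1)})$ blocks. Separating those with $t_i\le t^{1/(2p)}$ from the others shows that its length is
$$\lesssim t^{1-1/(2p)}+t\,e^{-\delta I(t^{1/(2p)})}.$$
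The function $x\mapsto I(e^x)$ is concave on $[0,\infty)$, vanishes at $0$ and is at most $x$. The length is therefore at most $D_3te^{-\delta'I(t)}$, with $\delta'=\delta/(2p)$ and a constant $D_3$.

Take $t=\chi ne^{\delta'I(n)}$ with $0<\chi<1$. Then $I(t)\ge I(n)-\log(1/\chi)$, so the length is at most $D_3\chi^{1-\delta'}n$. This is at most $n$ for small $\chi$. Padding with zero steps proves the bound with $D'=2\theta\delta'$. The equivalence follows from this bound and Theorem 3. ∎

## 7 Appendix

### 7.1 Proof of Lemma 4.2

Put $u_h=H/r+\sum_{i_{h-1}<i<i_h}|\gamma_i|$. Then $u_h\ge1$ and $\sum_hu_h\le2H$. For $0\le x\le1/(2u_h)$ we have $P_{i_{h-1},i_h}(x)\ge1-u_hx\ge1/2$. Therefore
$$\Omega_{i_{h-1},i_h}\ge\frac14\sum_{\tau_j\le1/(2u_h)}\tau_j^2\gtrsim\frac{N(u_h)}{u_h^2}\ge\frac{N(H/r)}{u_h^2}.$$
The middle inequality follows from Assumption 5 for large $u_h$. For bounded $u_h$ it holds because the sum is positive and nonincreasing in $u_h$. The arithmetic–geometric mean inequality gives $\prod_hu_h\le(2H/r)^r$, which finishes the proof. ∎

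### 7.2 Proof of Lemma 4.3

We have $\gamma_k\tau_j\le1/2$. Comparison with an integral gives
$$t_k:=\sum_{h=k}^\ell\gamma_h\ge t\Big(\frac{\ell+1-k}{\ell}\Big)^{2/s}.$$
In particular, $0\le y_j\le e^{-t\tau_j}\le(1+t\tau_j)^{-1}$. The formula for the mean is in Proposition 4.1.

Telescoping gives $\sum_{k<l}\gamma_k\tau_jP_{k,l}(\tau_j)\le1$. Hence $\sum_{k<l}\gamma_k^2\Omega_{k,l}\le\gamma_0\operatorname{Tr}T_K=1/(2c)$. By (5), the numbers $U_k=\sigma^2+cE_k$ satisfy $U_l\le U_1+\frac12\max_{k<l}U_k$, so $U_l\le2U_1$.

Next, $P_{k,\ell+1}(\tau_j)^2\le e^{1-2t_k\tau_j}\le3(t_k\tau_j)^{s-2}$. Thus
$$\gamma_k^2\Omega_{k,\ell+1}\le3\operatorname{Tr}(T_K^s)\gamma_k^2t_k^{s-2}\le3\operatorname{Tr}(T_K^s)\gamma_0^2t^{s-2}\lesssim\ell^{s-2}.$$
Summing over $k$ in (5) proves the variance bound. ∎

### 7.3 Proof of Lemma 6.1

All constants here are independent of $t$, $M$ and $\mu$. Write
$$t_{i,l}=t_i+\dots+t_l,\qquad t_i^-=t_{-m,i},\qquad t_i^+=t_{i,m},\qquad \omega_i^\pm=\Big(\frac{1+t}{1+t_i^\pm}\Big)^{2+\eta}\ge1.$$
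Since $m\ge M$, we have $t_i\asymp t/(Mh_i^p)$. If $|l-i|\le Mh_i$, then $h_l\le2h_i$ and $t_l\ge2^{-p}t_i$. This has two consequences.

First, $t_{i,l}\gtrsim t_i\min\{l-i,M+|i|\}$ for $i<l$. Hence
$$\sum_{i<l}(t_i/t_{i,l})^{2-\eta}\lesssim1. \tag{19}$$

Second, $1+t_i^\pm\gtrsim th_i^{1-p}$. Indeed, if $|i|+Mh_i\le m$, then $t_i^\pm\gtrsim Mh_it_i$. Otherwise $2Mh_i>m$, so $th_i^{1-p}\lesssim1$. One of $t_i^\pm$ is at least $t/2$, so $\omega_i^-\omega_i^+\lesssim h_i^{(p-1)(2+\eta)}$. As $(2p-1)\eta<1/2$,
$$\Sigma:=\sum_i(t_i/t)^{2-\eta}\omega_i^-\omega_i^+\lesssim M^{\eta-2}\sum_ih_i^{-3/2}\lesssim M^{\eta-1}. \tag{20}$$

Let $f^{[l]}$ be the image of $f$ after block $S_l$, with $f^{[-m-1]}=f$. Put $F_l=|\psi_{t_l}f^{[l-1]}|$ and $F=|\psi_tf|$. Iterating the block inequality and using (16) gives
$$f^{[l]}\le\psi_{t_l^-}f+\tau^2\sum_{i\le l}w_*(t_i)F_i\,\psi_{t_{i,l}}, \tag{21}$$
and hence
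$$F_l\le\omega_l^-F+\sum_{i<l}w_*(t_i)\Phi(t_{i,l})F_i.$$
For $i<l$,
$$\frac{\omega_i^-}{\omega_l^-}\le\Big(1+\frac{t_{i,l}}{1+t_i^-}\Big)^{2+\eta}\lesssim1+\Big(\frac{t_{i,l}}t\Big)^{2-\eta}\omega_i^-.$$
By (16), $w_*(t_i)\Phi(t_{i,l})\lesssim\mu(t_i/t_{i,l})^{2-\eta}$. Together with (19) and (20), this gives
$$\sum_{i<l}w_*(t_i)\Phi(t_{i,l})\frac{\omega_i^-}{\omega_l^-}\lesssim\mu(1+\Sigma)\lesssim\mu.$$
For small $\mu$ the sum is at most $1/2$, and induction yields $F_l\le2\omega_l^-F$.

Insert this into (21) with $l=m$, and use $\psi_{t_i^+}\le\omega_i^+\psi_t$. The concatenation is a $(t,w)$-block with
$$w=2\sum_iw_*(t_i)\omega_i^-\omega_i^+\lesssim w_*(t)\Sigma\lesssim M^{\eta-1}w_*(t).$$
∎

### 7.4 Proof of Lemma 6.2

Put $T=2t+\Gamma/2\le3t$, $\Delta=(1-\Gamma\tau)^2$ and $F=|\psi_tf|$. Since $|1-\Gamma x|\le1+tx$, we have $\Delta\psi_t\le1$.

We also have $\Delta\psi_t^2\le\psi_T$. Where $\Gamma\tau\le1$, this follows from $\Delta\le e^{-2\Gamma\tau}\le\psi_{\Gamma/2}$. Where $\Gamma\tau>1$, it follows from $\Delta\le(\Gamma\tau)^{2+\eta}$ and
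$$\Gamma\tau(1+T\tau)\le\tfrac13t\tau(1+3t\tau)\le(1+t\tau)^2.$$

After the first copy of $S$, the sequence satisfies $f'\le\psi_tf+wF\tau^2\psi_t$, so $|f'|\le2F$. After the long step,
$$f''\le\Delta\psi_tf+3wF\tau^2,\qquad |\psi_tf''|\le4F.$$
After the second copy of $S$, it is at most $\Delta\psi_t^2f+7wF\tau^2\psi_t$. Since $\Delta\psi_t^2\le\psi_T$ and $\psi_t\le27\psi_T$, this is at most
$$\psi_Tf+7\cdot27^2\,w\,|\psi_Tf|\,\tau^2\psi_T.$$
∎
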